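\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}
\newtheorem{construction}[thm]{Construction}

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conf}{conf}
\DeclareMathOperator{\val}{val}
\newcommand{\wconf}{\mathrm{wc}}
\newcommand{\sconf}{\mathrm{sc}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ExpTime}{\textsc{ExpTime}}
\newcommand{\src}{\mathsf{src}}
\newcommand{\cov}{\mathsf{cov}}
\newcommand{\snk}{\mathsf{sink}}

\title{Minimizing the Intruder's Confidence:\\
Weak and Strong $k$-Step Opacity with Freely Chosen Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
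\maketitle

\begin{abstract}
Weak and strong $k$-step opacity guarantee that an intruder is never certain about a secret, but they allow it to be almost certain. We ask how low the intruder's posterior probability of the secret can be kept after every observation. The system is a deadlock-free finite automaton with observable events and hidden states. Its designer chooses all probabilities, with arbitrary memory, and must keep every finite run possible.
For given probabilities, bounding the posterior is known to be undecidable. We show that the optimum over all choices can nevertheless be computed to any precision, for both notions and every $k\le\infty$. The running time is bounded independently of $k$, although we have no explicit bound on it. For finite $k$, we construct finite-state implementations that are arbitrarily close to optimal.
Comparing the optimum exactly with $1/2$ is undecidable. Deciding whether it is less than one is in \ExpTime{} for every fixed finite $k$, and \ExpTime-complete for $k=0$. For finite $k$, the weak and the strong optimum vanish together, and we characterize this case by strong $k$-step opacity for an enlarged secret and one further condition.
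\end{abstract}

\section{Introduction}
A system is opaque if an intruder that knows its model and watches its outputs cannot deduce its secret. When the secret is a set of states, the intruder may use later observations to sharpen its estimate of earlier states. Weak $k$-step opacity \citep{SH11} forbids it to identify an instant among the last $k$ steps at which the state was secret. \citet{FM15} observed that the intruder may still know that such an instant exists, and proposed strong $k$-step opacity to rule this out. \citet{BM22} reduced the strong notion to the weak one and verified both in time independent of $k$.

The strong notion is meant to offer more confidentiality than the weak one. Neither notion, however, says how much is offered. Both accept an innocent explanation of an observation no matter how unlikely it is, a well-known shortcoming of possibilistic security \citep{HO08}. One might hope to repair this when the system is implemented, by making the innocent explanations likely. Example~\ref{ex} below shows that this can be impossible: there are strongly $k$-step opaque systems in which the intruder's confidence tends to one under every choice of probabilities. This leads to the question of this paper. What is the lowest confidence to which the intruder can be held, and how can it be achieved?

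Probabilistic opacity has been studied in two forms. The first bounds the probability that the intruder becomes certain; see \citet{BCS15} for Markov decision processes and \citet{YLWL19} for $k$-step opacity. It can be handled by finite observers. The second bounds the posterior probability of the secret after every observation, and this is the form we need. \citet{SH14} showed that its verification is undecidable. The available methods, such as the belief abstraction of \citet{WL18} and the barrier certificates of \citet{AWLT18}, are sound but come with no guarantee of success; see \citet[Section~4.1]{Yin26} for a recent overview.

We show that there is a complete approximation method when the designer chooses all the probabilities. An implementation may use arbitrary memory, is known to the intruder, and must give positive probability to every finite run. For deadlock-free automata with observable events and hidden states, we prove the following.
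\begin{enumerate}
\item The optimal weak and strong $k$-step confidence can be computed to any precision for every $k\le\infty$, in time bounded independently of $k$ (Theorems~\ref{thm:main} and~\ref{thm:allk}). For finite $k$, we also construct a nearly optimal finite-state implementation. In fact, for finite $k$, every implementation can be approximated by finite-state ones with almost no loss of confidentiality (Theorem~\ref{thm:dense}).
\item Whether the optimum is at most $1/2$ is undecidable, already for $k=0$ (Theorem~\ref{thm:undec}).
\item For finite $k$ and $n$ states, if the weak optimum is below $1/(2n^2+k+2)$, then both optima are zero and the system is strongly $k$-step opaque (Theorem~\ref{thm:zero}). This is a quantitative converse to the fact that strong opacity implies weak opacity.
\item Whether the confidence can be bounded away from one is decidable in exponential time for every fixed finite $k$, and is \ExpTime-complete for $k=0$ (Theorem~\ref{thm:one}).
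\end{enumerate}

The main obstacle is that the bound must hold after all observations, including very long and very unlikely ones. If we round the intruder's beliefs to a grid, then Bayes' rule can amplify the rounding errors. We therefore describe an implementation backward in time, where errors do not grow and are weighted by their probability. We then prove a closing lemma (Theorem~\ref{thm:closing}), which turns an infinite system of beliefs into a nearby finite one that satisfies Bayes' rule exactly.

\section{Preliminaries}\label{sec:prel}
A \emph{discrete-event system} (DES) is a nondeterministic finite automaton (NFA) $G=(Q,\Sigma,\delta,I)$ with a set $Q_S\subseteq Q$ of secret states. All other states are nonsecret. We write $n=|Q|$, $\ell=|\Sigma|$, and $\mathbb N_\infty=\mathbb N\cup\{\infty\}$. Throughout, every state of an NFA has an outgoing transition, and the intruder sees all events and no states. Hidden behavior is thus modeled by nondeterminism.

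A \emph{path} is a finite or infinite sequence $q_0a_1q_1\cdots$ with $q_i\in\delta(q_{i-1},a_i)$, and its \emph{observation} is $a_1a_2\cdots$. It is \emph{nonsecret} if all its states are, and it is a \emph{run} if $q_0\in I$. The observations of finite runs form the language $L(G)$. An \emph{estimate} is a set $\delta(I,w)$ with $w\in L(G)$. A \emph{pair} $(X,q)$ consists of an estimate $X$ and a state $q\in X$. It \emph{reaches} the pairs $(\delta(X,w),q')$ with $w\in\Sigma^*$ and $q'\in\delta(q,w)$.

For $k\in\mathbb N_\infty$, the \emph{window} of $w$ is the set of integers $i$ with $\max\{0,|w|-k\}\le i\le|w|$. The DES is \emph{weakly $k$-step opaque} if, for every $w\in L(G)$ and every $i$ in its window, some run with observation $w$ has $q_i\notin Q_S$. It is \emph{strongly $k$-step opaque} if, for every $w$, a single run works for the whole window.

A \emph{measure} is a probability measure on infinite paths, and $\mu(w)$ is the probability that the observation begins with $w$. Every sequence of measures has a subsequence that converges to a measure on all cylinder sets. A measure is \emph{finite-state} if it is generated by a finite Markov chain whose states are mapped to states of the automaton and whose transitions are labeled by events.

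\begin{defn}
An \emph{implementation} of $G$ is a measure $\mu$ on runs under which every finite run has positive probability. Its \emph{weak} and \emph{strong $k$-step confidence} are
\begin{align*}
\wconf_k(\mu)&=\sup_{w\in L(G)}\ \max_{i}\ \mu(q_i\in Q_S\mid w),\\
\sconf_k(\mu)&=\sup_{w\in L(G)}\ \mu(q_i\in Q_S\text{ for some }i\mid w),
\end{align*}
where $i$ ranges over the window of $w$. Their infima over all implementations are denoted by $\wconf_k(G)$ and $\sconf_k(G)$.
\end{defn}

Both quantities are nondecreasing in $k$, and $\wconf_k\le\sconf_k$, with equality for $k=0$. If $\wconf_k(G)<1$, then $G$ is weakly $k$-step opaque, and similarly for the strong notion. The converses fail.

\begin{exmp}\label{ex}
Let $k$ be finite, and let $G$ have a single event and the transitions $p\to r_0\to\cdots\to r_k\to p'$, $p\to p$, and $p'\to p'$. The states $p,r_0$ are initial, and $p,p'$ are secret. A run can be timed to spend any given window in $r_0,\dots,r_k$, so $G$ is strongly $k$-step opaque. However, every run is nonsecret at no more than $k+1$ instants. Hence $\sum_t\mu(q_t\notin Q_S)\le k+1$ for every $\mu$. As there is only one observation of each length, $\wconf_0(G)=1$.

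For an intermediate value, take a cycle of two initial states under a single event, one of them secret. Then $\wconf_k(G)=1/2$ for all $k$, whereas $\sconf_k(G)=1$ for $k\ge1$.
\end{exmp}

We treat both notions as instances of one problem. Let $A=(V,\Sigma,\delta,I)$ be an NFA, and let $S_1,\dots,S_m\subseteq V$. A \emph{belief} is a probability vector on $V$, and $\|\cdot\|$ is the $\ell_1$-norm. The function
\[
 f(b)=\max_j b(S_j)
\]
is convex and satisfies $|f(b)-f(b')|\le\|b-b'\|$. The \emph{posteriors} of a measure $\mu$ are the conditional distributions of the state at time $|w|$ given $w$, where $\mu(w)>0$. Let $\conf(\mu)$ be the supremum of $f$ over the posteriors of $\mu$, and let $\conf(A)$ be its infimum over all implementations.

\begin{construction}\label{con:window}
For finite $k$, the \emph{window automaton} of $G$ has the states $Q\times\{0,1\}^{k+1}$. It simulates $G$ and records which of the last $k+1$ states were secret, with zeros for negative times. Its runs correspond bijectively to those of $G$. If there is one set $S_j$ for every bit, consisting of the states in which that bit is one, then $\conf=\wconf_k$. If we use only the union of these sets, then $\conf=\sconf_k$. \hfill$\diamond$
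\end{construction}

The general problem also covers unobservable events, provided they form no cycle. A run then splits into blocks, each ending with its only observable event. There are finitely many blocks, and $A$ can record the last $k+1$ of them.

\section{Finite-State Implementations}\label{sec:finite}
In this section, we fix an NFA $A$. We describe finite-state implementations by finite systems of beliefs, and then show that such systems approximate all infinite ones.

\subsection{Schemes and Certificates}
For $Y,Y'\subseteq V$, an \emph{$a$-kernel from $Y'$ to $Y$} is a nonnegative $Y\times Y'$ matrix $B$ with column sums one such that $B(v,v')>0$ implies $v'\in\delta(v,a)$. It chooses a random predecessor of a state. It maps beliefs on $Y'$ to beliefs on $Y$, and does not increase distances.

\begin{defn}
A \emph{scheme} is a finite directed multigraph. Every node $h$ has a nonempty set $Y_h\subseteq V$. Every edge $e$ from $h$ has a target $h_e$, an event $a_e$, a probability $p_e>0$, and an $a_e$-kernel $B_e$ from $Y_{h_e}$ to $Y_h$. A node without outgoing edges is \emph{terminal}. At every other node, the outgoing probabilities sum to one. A \emph{solution} assigns to every node a belief $x_h$ supported in $Y_h$ so that
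\begin{equation}\label{eq:sol}
 x_h=\sum_{e\text{ from }h}p_eB_ex_{h_e}
\end{equation}
at every nonterminal node. A \emph{closed scheme} is a scheme without terminal nodes, together with a solution.
\end{defn}

Equation~\eqref{eq:sol} is the splitting of a prior into posteriors, familiar from repeated games \citep{AM95}, combined with a time-reversed transition.

A scheme is \emph{absorbing} if a terminal node is reachable from every node. The random walk with probabilities $p_e$ then terminates almost surely. Therefore, any choice of beliefs $x_z$ at the terminal nodes extends uniquely to a solution, namely $x_h=\sum_zD_{h,z}x_z$. Here $D_{h,z}$ is the sum, over all walks from $h$ to $z$, of the products of the matrices $p_eB_e$.

\begin{lem}\label{lem:chain}
For every node $h_0$ of a closed scheme, there is a finite-state measure with initial distribution $x_{h_0}$ whose posteriors are convex combinations of the beliefs $x_h$.
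\end{lem}
\begin{proof}
The Markov chain has the states $(h,v)$ with $x_h(v)>0$, and starts in $(h_0,v)$ with probability $x_{h_0}(v)$. From $(h,v)$, it follows an edge $e$ to $(h_e,v')$, emitting $a_e$, with probability
\[
 p_eB_e(v,v')x_{h_e}(v')/x_h(v).
\]
These numbers sum to one by~\eqref{eq:sol}. If $v$ has distribution $x_h$, then the probability of choosing $e$ and $v'$ is $p_ex_{h_e}(v')$. By induction, the edges form the random walk of the scheme, and given a sequence of edges ending in $h$, the state has distribution $x_h$. The observation is a function of the sequence of edges, which proves the claim.
\end{proof}

A \emph{certificate} is a closed scheme that contains the observer of $A$ in the following sense. Every estimate $X$ is a node with $Y_X=\supp x_X=X$. Whenever $\delta(X,a)\ne\emptyset$, there is an $a$-edge from $X$ to $\delta(X,a)$ whose kernel is positive on all $a$-transitions from $X$. The \emph{value} of the certificate is $\max_hf(x_h)$. Started at the node $I$, the chain of Lemma~\ref{lem:chain} can follow every finite run. It is thus a finite-state implementation whose confidence is at most the value.

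\begin{lem}\label{lem:complete}
Given a closed scheme and an estimate $X$, let $E_X$ be the set of nodes $h$ with $Y_h\subseteq X$. Assume that every pair reaches a pair $(X,v)$ such that $x_h(v)>0$ for some $h\in E_X$. Then, for every $\gamma\in(0,1)$, the scheme extends to a certificate by adding one node for every estimate. The old beliefs are unchanged, and if $E_X\neq\emptyset$, then $x_X$ is within $2\gamma$ of the average of the beliefs $x_h$, $h\in E_X$.
\end{lem}
\begin{proof}
Let $\gamma_X=\gamma$ if $E_X\ne\emptyset$, and $\gamma_X=1$ otherwise. Add a node $X$ with $Y_X=X$. Divide the probability $\gamma_X$ equally among the observer edges from $X$, and let their kernels choose predecessors in $X$ uniformly. For every $h\in E_X$ and every edge $e$ from $h$, give $X$ a copy of $e$ with probability $(1-\gamma_X)p_e/|E_X|$.

An old node is reachable from every new node. Treating the old nodes as terminal, we can therefore extend the solution. In~\eqref{eq:sol}, the copied edges contribute $1-\gamma_X$ times the average in the statement. This gives the distance bound. It also gives $x_X(v)>0$ whenever $x_h(v)>0$ for some $h\in E_X$. Positivity propagates backward along the observer edges, so $x_X(v)>0$ for every pair $(X,v)$.
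\end{proof}

\subsection{A Closing Lemma}
A \emph{move} at a belief $b$ is a probability distribution $\varphi$ on the transitions $(v,a,v')$ of $A$ under which $v$ has distribution $b$. Let $p_a$ be the probability of the event $a$. If $p_a>0$, the \emph{successor} $b_a$ is the distribution of $v'$ given $a$. The distribution of $v$ given $a$ and $v'$ is an $a$-kernel $B_a$ from $\supp b_a$ to $\supp b$, and
\[
 b=\sum_ap_aB_ab_a.
\]
A set $M$ of beliefs is \emph{viable} if every $b\in M$ has a move with all successors in $M$. For instance, the posteriors of any measure form a viable set.

The set of all moves is compact, and $b_a$ depends continuously on $\varphi$ where $p_a>0$. Hence the closure of a viable set is viable. Moreover, the moves at $b$ with all successors in a given compact set form a compact set. Hence the intersection of a chain of compact viable sets is viable. By Zorn's lemma, every nonempty compact viable set contains a minimal such set.

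Once we fix a move with successors in $M$ at every belief of $M$, each $b\in M$ has an \emph{unfolding}. This is the infinite tree obtained by repeatedly taking successors. Its nodes are strings $w$. We write $b_w$ for the belief at $w$, and $p(w)>0$ and $B_w$ for the products of the probabilities and of the kernels along $w$.

The next lemma folds this tree into a finite scheme. The idea is to round a belief with a precision proportional to the probability of terminating soon afterward.

\begin{lem}\label{lem:hit}
Let $M$ be a compact viable set with fixed moves, and let $T\subseteq M$ intersect every nonempty compact viable subset of $M$. For all $b\in M$, $j\in\mathbb N$, and $\eta>0$, there is an absorbing scheme whose nodes have labels $b_h\in M$, with $Y_h=\supp b_h$, such that
\begin{enumerate}
\item[(i)] its first $j$ steps from a nonterminal root are those of the unfolding of $b$;
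\item[(ii)] the labels of terminal nodes belong to $T$;
\item[(iii)] every solution satisfies $\|x_h-b_h\|\le\eta+\max_z\|x_z-b_z\|$ at every node $h$, where $z$ ranges over the terminal nodes.
\end{enumerate}
\end{lem}
\begin{proof}
Let $\rho(c)$ be the least positive entry of a belief $c$. If $\|b'-c\|<\rho(c)$, then $\supp c\subseteq\supp b'$. An edge with successor $b'$ can then be \emph{redirected} to a node labeled $c$ by deleting the columns of its kernel outside $\supp c$. We call $\|b'-c\|$ the \emph{cost} of the redirected edge. Other edges have cost zero.

For $c\in M$, the closure of $\{c_w\mid w\ne\eps\}$ is nonempty, compact, and viable, so it contains some $g_c\in T$. Choose a node $w_c\ne\eps$ of the unfolding of $c$ with
\[
 \|c_{w_c}-g_c\|<\min\{\eta/2,\rho(g_c)\},
\]
and let $\pi_c>0$ be its probability. The open balls around the beliefs $c\in M$ with radii $\min\{\eta\pi_c/2,\rho(c)\}$ cover $M$. Choose a finite subcover.

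For every center $c$ of the subcover, the scheme has a \emph{piece} consisting of the nodes of depth less than $|w_c|$ in the unfolding of $c$. The edge into $w_c$ is redirected to a terminal node labeled $g_c$. One more piece consists of the nodes of depth at most $j$ in the unfolding of $b$. Every remaining edge that leaves a piece is redirected to the root of the piece of a center whose ball contains the successor. The scheme is absorbing and satisfies (i) and (ii).

Consider the random walk from any node. An entry into the piece of $c$ costs at most $\eta\pi_c/2$, and it is the last entry with conditional probability $\pi_c$. There is at most one last entry, so the expected cost of all entries is at most $\eta/2$. The edge into a terminal node costs at most $\eta/2$. The expected total cost is thus at most $\eta$. Subtracting the equation of the move at $b_h$ from~\eqref{eq:sol} gives
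\[
 \|x_h-b_h\|\le\sum_{e\text{ from }h}p_e\bigl(\mathrm{cost}(e)+\|x_{h_e}-b_{h_e}\|\bigr).
\]
Iterating this inequality until the walk terminates proves (iii).
\end{proof}

It remains to remove the terminal nodes. In a minimal viable set, we may take $T=\{g\}$ and return from $g$ to $g$. The return gives a stochastic matrix that almost fixes $g$. Its exact fixed points can still be far from $g$ if it is almost reducible. We show that this happens only if the belief splits into parts that never mix and whose weights never change, and we split it in advance as far as possible. Such parts resemble the decomposition of nonhomogeneous chains of \citet{Bl45} and the super-supports of \citet{CSZ19}.

\begin{thm}[Closing lemma]\label{thm:closing}
Let $M$ be a compact viable set, $b\in M$, and $\eta>0$. There is a closed scheme all of whose beliefs are within $\eta$ of $M$, and which has a node $h$ with $Y_h=\supp b$ and $\|x_h-b\|\le\eta$.
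\end{thm}
\begin{proof}
Call $b\in M$ \emph{closable} if the statement holds for $b$ and all $\eta>0$. It suffices to show that every nonempty compact viable set $M'\subseteq M$ contains a closable belief. Indeed, Lemma~\ref{lem:hit} then applies to any $b\in M$, with precision $\eta/2$ and with $T$ the set of closable beliefs. Replace every terminal node $z$ by the distinguished node of a closed scheme for $b_z$ with precision $\eta/2$, and extend the solution. By (iii), the result is the required scheme for $b$.

\emph{Splitting.} Fix $M'$. Let $A^r$ be the disjoint union of $r$ copies of $A$. The \emph{projection} of a vector on $A^r$ is obtained by identifying the copies. Choose the largest $r$ for which there are weights $\lambda_1,\dots,\lambda_r>0$ and a nonempty viable set $W$ of beliefs of $A^r$ such that every member of $W$
\begin{enumerate}
\item[(a)] gives weight $\lambda_i$ to the $i$th copy, for every $i$,
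\item[(b)] is positive on at most one copy of each state, and
\item[(c)] projects into $M'$.
\end{enumerate}
The value $r=1$ is possible, and (a) and (b) force $r\le|V|$. The three conditions are closed, so we may assume that $W$ is a minimal nonempty compact viable set. Fix moves in $W$, a belief $g\in W$, and $Y=\supp g$.

\emph{Returning.} By minimality, Lemma~\ref{lem:hit} applies in $A^r$ to $W$, $T=\{g\}$, and $b=g$. For every $j\ge1$, apply it with depth $j$ and precision $1/j$, and merge the terminal nodes into one node $z$. The solutions of the $j$th scheme are $x_h=D^j_hx_z$, where the matrices $D^j_h$ are column-stochastic and preserve the copies. By (iii), $D^j_hg$ is within $1/j$ of the label of $h$.

Every node $w$ of the unfolding of $g$ belongs to all but finitely many of these schemes. By a diagonal argument, we pass to a subsequence along which $D^j_w$ converges to a matrix $D_w$ for every $w$. Writing $p_{w,a}$ and $B_{w,a}$ for the probabilities and kernels of the move at $w$, we have
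\begin{equation}\label{eq:limit}
 D_wg=g_w,\qquad D_w=\sum_ap_{w,a}B_{w,a}D_{wa}.
\end{equation}
In particular, the stochastic $Y\times Y$ matrix $C=D_\eps$ fixes the positive vector $g$. Hence it has no transient states, and $Y$ is partitioned into closed irreducible classes $Z_1,\dots,Z_s$. Each class lies within one copy and each copy contains a class, so $s\ge r$.

\emph{There is one class in each copy.} Let $g^i$ be the restriction of $g$ to $Z_i$, without normalization, and let $y^i_w=D_wg^i$. Then $\sum_iy^i_w=g_w$, and $y^i_w$ has total weight $g(Z_i)$ for every $w$. Since $Cg^i=g^i$, iterating~\eqref{eq:limit} gives, for every $t$,
\[
 g^i=\sum_{|w|=t}p(w)B_wy^i_w .
\]
Thus, if $y^i_w(v)>0$, then the column $v$ of $B_w$ is supported in $Z_i$. This column is nonzero, so the vectors $y^1_w,\dots,y^s_w$ have disjoint supports. By (b) for $g_w$, their projections have disjoint supports as well.

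Let $y_w$ be the belief of $A^s$ that carries the projection of $y^i_w$ in its $i$th copy. It satisfies (a)--(c) with the weights $g(Z_i)$. For every $i$, assign the weight $p_{w,a}B_{w,a}(v,v')y^i_{wa}(v')$ to the projection of the transition $(v,a,v')$ in the $i$th copy. By~\eqref{eq:limit}, this is a move at $y_w$, and its successors are the beliefs $y_{wa}$. Hence the beliefs $y_w$ form a viable set, and the maximality of $r$ gives $s=r$.

\emph{Closing.} As $C$ is irreducible on the part of $Y$ in each copy, $g$ is its only fixed belief with weights $\lambda_1,\dots,\lambda_r$. The stochastic matrix $D^j_\eps$ preserves the copies, so it also has a fixed belief $\hat g_j$ with these weights. Every limit point of the sequence $\hat g_j$ is fixed by $C$. Therefore, $\hat g_j\to g$.

Solve the $j$th scheme with $x_z=\hat g_j$. The root then also has the belief $\hat g_j$, so identifying $z$ with the root gives a closed scheme. By (iii), all its beliefs are within $1/j+\|\hat g_j-g\|$ of their labels, and this bound tends to zero. By (b), the projection is injective on every set $Y_h$, and so it turns this scheme into a closed scheme of $A$. By (c), the projection of $g$ is a closable belief of $M'$.
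\end{proof}

\section{Computation of the Optimal {\it k}-Step Confidence}\label{sec:alg}
Certificates give upper bounds on $\conf(A)$. We now obtain matching lower bounds from linear programs.

\subsection{The Algorithm}
Let $K^0_\theta=\{b\mid f(b)\le\theta\}$, and let $K^{t+1}_\theta$ consist of the beliefs in $K^0_\theta$ that have a move with all successors in $K^t_\theta$. The condition on the move says that each vector $p_ab_a$, which is linear in the move, lies in the cone over $K^t_\theta$. By induction, the sets $K^t_\theta$ form a decreasing sequence of polytopes, and they are computable for rational $\theta$. Their intersection $K_\theta$ is compact and, by compactness of the set of moves, viable. It contains every viable subset of $K^0_\theta$.

The set $K_\theta$ ignores the requirement that every finite run be possible. This requirement is not preserved under limits, and we replace it by one that is. For $\gamma>0$, a set $K$ of beliefs is \emph{$\gamma$-sufficient} if
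\begin{enumerate}
\item[(S1)] every estimate contains the support of some $b\in K$, and
\item[(S2)] every pair reaches a pair $(X,v)$ such that $\supp b\subseteq X$ and $b(v)\ge\gamma$ for some $b\in K$.
\end{enumerate}

Algorithm~\ref{alg} searches for a certificate of value close to a threshold $\theta$, and raises $\theta$ whenever it can prove that $\theta\le\conf(A)$. Its second test consists of finitely many linear programs. Its first test ranges over finitely many graphs with their sets $Y_h$ and events $a_e$. For each of them, the existence of suitable probabilities, kernels, and beliefs is a first-order sentence over the reals. It is therefore decidable, and an algebraic solution can be computed \citep{Ta51}.

\begin{algorithm}[ht]
\caption{Approximation of the optimal confidence}\label{alg}
\begin{algorithmic}[1]
\Require An NFA $A$ with states $V$, sets $S_1,\dots,S_m\subseteq V$, and a rational $\eta\in(0,1]$.
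\Ensure A rational $\theta$ and a finite-state implementation $\mu$.
\State $\theta:=0$
\For{$t=1,2,\dots$}
  \If{there is a certificate with at most $t$ edges and value at most $\theta+2\eta$}
    \State \Return $\theta$ and the implementation given by the certificate
  \EndIf
  \If{$K^t_{\theta+\eta}$ is not $\eta/(4|V|)$-sufficient}
    \State $\theta:=\theta+\eta$
  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{lem:suff}
Let $\eta\in(0,1]$.
\begin{enumerate}
\item[(1)] If $K_\theta$ is $\gamma$-sufficient for some $\gamma>0$, then there is a certificate of value at most $\theta+\eta$.
\item[(2)] If $\conf(A)<\theta$, then $K_{\theta+\eta}$ is $\eta/(4|V|)$-sufficient.
\end{enumerate}
\end{lem}
\begin{proof}
To prove (1), choose finitely many beliefs witnessing (S1) and (S2). Apply Theorem~\ref{thm:closing} to each of them, with $M=K_\theta$ and a precision smaller than $\min\{\gamma,\eta/2\}$. The disjoint union of the resulting schemes satisfies the assumption of Lemma~\ref{lem:complete}, all sets $E_X$ are nonempty, and $f\le\theta+\eta/2$ on its beliefs. Apply Lemma~\ref{lem:complete} with the parameter $\eta/4$. Since $f$ is convex, $f\le\theta+\eta$ on the new beliefs.

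To prove (2), take an implementation of confidence less than $\theta$. Its posteriors belong to $K_\theta$, which gives (S1). For (S2), consider a pair $(X,v)$. Condition the implementation on an observation with estimate $X$, and let $\mu$ be the distribution of the rest of the run. Let $\nu$ be the unnormalized restriction of $\mu$ to the paths that start in $v$. It is nonzero, because every finite run is possible. Put
\[
 s=\sup_w\frac{\nu(w)}{\mu(w)}\in(0,1],
\]
and let $\mu'$ be the normalization of $\mu+(\eta/s)\nu$. After every observation, the added part has at most $\eta$ times the weight of the original part. Hence $\conf(\mu')\le\theta+\eta$, and all posteriors of $\mu'$ belong to $K_{\theta+\eta}$.

Choose $w$ with $\nu(w)/\mu(w)\ge s/2$. The posterior of $\mu'$ after $w$ is supported in $\delta(X,w)$, and it gives $\delta(v,w)$ weight at least $(\eta/2)/(1+\eta)\ge\eta/4$. Some $v'\in\delta(v,w)$ thus has weight at least $\eta/(4|V|)$.
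\end{proof}

In particular, $\conf(A)$ is the infimum of the values of certificates. We can now prove the main result.

\begin{thm}\label{thm:main}
Algorithm~\ref{alg} terminates, and its output satisfies
\[
 \theta-\eta\le\conf(A)\le\conf(\mu)\le\theta+2\eta .
\]
Consequently, for every DES $G$ and finite $k$, each of $\wconf_k(G)$ and $\sconf_k(G)$ can be computed to any precision, together with a finite-state implementation that is optimal up to that precision.
\end{thm}
\begin{proof}
If the algorithm increases $\theta$, then $K_{\theta+\eta}\subseteq K^t_{\theta+\eta}$ is not sufficient, and so $\conf(A)\ge\theta$ by Lemma~\ref{lem:suff}(2). Thus $\theta-\eta\le\conf(A)$ is an invariant, and the inequalities hold on termination.

Suppose that the algorithm runs forever. Since $\conf(A)\le1$, the threshold is eventually constant, and then $K^t_{\theta+\eta}$ is $\eta/(4|V|)$-sufficient for all large $t$. There are finitely many pairs, and the conditions on $b$ in (S1) and (S2) are closed. By compactness, $K_{\theta+\eta}$ is $\eta/(4|V|)$-sufficient. By Lemma~\ref{lem:suff}(1), a certificate of value at most $\theta+2\eta$ exists. The algorithm eventually finds one, which is a contradiction. The last claim follows from Construction~\ref{con:window}.
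\end{proof}

A designer usually has further requirements, such as a prior on the initial states or a bound on a discounted cost. These may prevent it from simply making the secret rare. The next result shows that finite memory suffices, up to an arbitrarily small error, under such requirements too.

\begin{thm}\label{thm:dense}
For every implementation $\mu$ of $A$, every $N\in\mathbb N$, and every $\eta\in(0,1]$, there is a finite-state implementation $\mu'$ with $\conf(\mu')\le\conf(\mu)+\eta$ such that the distributions of the first $N$ steps under $\mu$ and $\mu'$ are within distance $\eta$.
\end{thm}
\begin{proof}
Let $A'$ store a run of $A$ of length $N$ in its initial state, replay it, and then continue as $A$. Pull the sets $S_j$ back to $A'$. The infinite runs of $A'$ and $A$ correspond bijectively. Viewed in $A'$, the measure $\mu$ has the same confidence, and its initial belief $b$ is the distribution of its first $N$ steps. Apply Theorem~\ref{thm:closing} to $b$ and the closure of the set of posteriors, with precision $\eta/2$. Lemma~\ref{lem:chain} gives a finite-state measure on runs that satisfies both requirements with $\eta/2$. To make every finite run possible, mix it with a finite-state implementation of confidence at most $\conf(A)+\eta$, giving the latter the weight $\eta/4$. By convexity of $f$, mixing preserves the bound on the confidence.
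\end{proof}

\subsection{Independence of {\it k}}
The window automaton grows with $k$ and is not available for $k=\infty$. For large $k$, we use the following result of \citet{CD13}. Given $\gamma>0$ and functions $d,d'$ computed by automata weighted over $(\mathbb N\cup\{\infty\},\min,+)$, their algorithm answers yes if $d\le(1-\gamma)d'$, answers no if $d\not\le d'$, and gives either answer otherwise.

\begin{thm}\label{thm:allk}
Given a DES $G$, $k\in\mathbb N_\infty$, and a rational $\eta>0$, the numbers $\wconf_k(G)$ and $\sconf_k(G)$ can be computed with error at most $\eta$, in time bounded by a function of $G$ and $\eta$ alone.
\end{thm}
\begin{proof}
It suffices to compute a number $k_0$ and one answer that is valid for all $k\ge k_0$. Theorem~\ref{thm:main} handles the finitely many smaller values of $k$.

We first show how to combine distributions $\sigma_w$, given for all $w\in L(G)$, on the runs with observation $w$. Fix an implementation $\mu_0$. Let $\nu_N$ draw an observation $w$ of length $N$ according to $\mu_0$, then draw a run according to $\sigma_w$, and continue arbitrarily. Let $\nu$ be a limit point of the measures $\nu_N$. Then $\nu(w)=\mu_0(w)$ for all $w$. Suppose that a set $E$ of runs depends only on the first $|w|$ steps and that $\sigma_{w'}(E)\le\alpha$ for all extensions $w'$ of $w$. Then $\nu(E\mid w)\le\alpha$. For every $\gamma\in(0,1)$, the implementation $(1-\gamma)\nu+\gamma\mu_0$ thus gives $E$ probability at most $\alpha+\gamma$ after $w$.

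For the strong notion, we decide by a language inclusion whether some $w\in L(G)$ has no nonsecret run. If so, then $\sconf_k(G)=1$ for all $k\ge|w|$. Otherwise, concentrating each $\sigma_w$ on a nonsecret run shows that $\sconf_k(G)=0$ for all $k$.

For the weak notion, put
\[
 \val(w)=\min_{\sigma_w}\ \max_{0\le i\le|w|}\sigma_w(q_i\in Q_S),\qquad \alpha=\sup_{w\in L(G)}\val(w).
\]
The above construction gives $\wconf_k(G)\le\alpha$ for all $k$, and clearly $\wconf_k(G)\ge\val(w)$ for $k\ge|w|$. By linear programming duality, $\val(w)$ is the maximum, over rational probability weights on the instants $0,\dots,|w|$, of the least weight that a run with observation $w$ spends in secret states.

We encode the weights by repetitions of a new event $\sharp$. Add a $\sharp$-loop to every state of $G$. Give the loops at secret states weight one, and all other transitions weight zero. Let $d(u)$ be the least weight of a run on $u$, and let $d(u)=0$ if there is no run. The strings without a run form a regular language, so $d$ is computed by a min-plus automaton. So is the number $|u|_\sharp$ of occurrences of $\sharp$, and
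\[
 \alpha=\sup\{d(u)/|u|_\sharp \mid |u|_\sharp>0\}.
\]
Comparing integer multiples of these two functions by the algorithm of \citet{CD13}, we compute $\tilde\alpha$ with $|\tilde\alpha-\alpha|\le\eta/3$. We then enumerate observations until we find $w$ with $\val(w)\ge\tilde\alpha-2\eta/3$. The answer $\tilde\alpha$ is valid for all $k\ge|w|$.
\end{proof}

We now compare these results with related problems. For partially observable Markov decision processes with long-run average rewards, finite memory is nearly optimal \citep{CSZ19}, and yet the value cannot be approximated \citep{MHC03}. In our problem, a threshold that is too low is refuted at a finite horizon, and the closing lemma supplies the other direction. Unlike a grid abstraction of the beliefs \citep{WL18}, which treats given transition probabilities, the closing lemma changes the probabilities slightly. The error $\eta$ cannot be removed, as the next result shows. It is proved in Appendix~\ref{app:undec}.

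\begin{thm}\label{thm:undec}
It is undecidable whether a given DES $G$ satisfies $\wconf_0(G)\le1/2$.
\end{thm}

\section{Confidence versus Opacity}\label{sec:extreme}
In contrast with Theorem~\ref{thm:undec}, the values zero and one can be recognized exactly for finite $k$.

\subsection{Weak versus Strong Confidence}
Let $Q_\infty$ be the set of states from which an infinite nonsecret path starts. A pair $(X,q)$ of $G$ is \emph{escorted} if some infinite path from $q$ has the same observation as some infinite nonsecret path from a state of $X$.

\begin{thm}\label{thm:zero}
For a DES $G$ and finite $k$, the following are equivalent:
\begin{enumerate}
\item[(1)] $\sconf_k(G)=0$;
\item[(2)] $\wconf_k(G)<1/(2n^2+k+2)$;
\item[(3)] $G$ is strongly $k$-step opaque for the secret set $Q-Q_\infty$, and every pair reaches an escorted pair.
\end{enumerate}
These conditions can be decided in time $O(\ell n^22^n)$, independently of $k$.
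\end{thm}
\begin{proof}
Since $\wconf_k\le\sconf_k$, (1) implies (2).

Assume (2), and let $\mu$ be an implementation with $\theta=\wconf_k(\mu)<1/(2n^2+k+2)$. For $w\in L(G)$, we have $\mu(q_i\in Q_S\mid w)\le\theta$ for all $i$ in the window. By averaging over the extensions of $w$, the same holds for all $i>|w|$. As $(k+n+1)\theta<1$, some run is nonsecret throughout the window of $w$ and for $n$ further steps. It repeats a state among $q_{|w|},\dots,q_{|w|+n}$, so all its states in the window belong to $Q_\infty$. This is the first part of (3).

For the second part, let $(X,q)$ be a pair. As in Lemma~\ref{lem:suff}(2), let $\bar\mu$ be the distribution of the rest of the run after an observation with estimate $X$, and let $\nu$ be its restriction to the paths from $q$. Choose $w$ for which $\nu(w)/\bar\mu(w)$ is at least half of its supremum. Then $\nu(wy)/\nu(w)\le2\bar\mu(wy)/\bar\mu(w)$ for every $y$. Call $y\in\Sigma^{n^2}$ \emph{bad} if it is not the observation of a nonsecret path from $\delta(X,w)$. Given $w$, the continuation is bad with probability at most $(n^2+1)\theta<1/2$ under $\bar\mu$, and hence with probability less than one under $\nu$. Thus some $y\in\Sigma^{n^2}$ is observed both on a path from a state $q'\in\delta(q,w)$ and on a nonsecret path from $\delta(X,w)$. These two paths repeat a couple of states, and so the pair $(\delta(X,w),q')$ is escorted.

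Assume (3), and consider the window automaton for the strong notion. We show that $K_\eta$ is $\eta$-sufficient for every $\eta\in(0,1)$, which gives (1) by Lemma~\ref{lem:suff}(1). Every estimate contains a state whose bits are zero and whose first component belongs to $Q_\infty$. The point masses along an infinite nonsecret path from this state form a viable set on which $f=0$. This proves (S1). For (S2), follow a path to an escorted pair, and then follow the two paths that witness this for $k$ more steps. We arrive at a pair $(X,v_0)$ and a state $u_0\in X$, with infinite paths through $v_0,v_1,\dots$ and $u_0,u_1,\dots$ that have the same observation, where all bits of all $u_i$ are zero. The beliefs that put weight $\eta$ on $v_i$ and weight $1-\eta$ on $u_i$ form a viable set on which $f\le\eta$.

Finally, we decide (3). Its first part fails if and only if there are an estimate $X$ and a string $y$ with $|y|\le k$ that is observed on a path from $X$, but on no path from $X$ that stays in $Q_\infty$. We use the breadth-first search of \citet{BM22} in the product of $G$ with the subset automaton of its restriction to $Q_\infty$. The search starts from all states $(q,X\cap Q_\infty)$ with $q\in X$, and looks for a state $(\cdot,\emptyset)$ at distance at most $k$. For the second part, we find in the product of $G$ with its nonsecret part the states from which an infinite path starts. This identifies the escorted pairs, and a backward search in the graph of pairs completes the test. All these steps take time $O(\ell n^22^n)$.
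\end{proof}

If every state can reach $Q_\infty$, then the second part of (3) holds automatically, because a state of $Q_\infty$ escorts itself. For such systems, strong $k$-step opacity for $Q-Q_\infty$ is exactly the property that allows an arbitrarily small confidence, even if we measure only the weak confidence.

\subsection{Confidence Bounded Away from One}
We return to the general problem. A set $Y\subseteq V$ is \emph{safe} if it is contained in no $S_j$. Thus $f(b)<1$ if and only if $\supp b$ is safe. A \emph{link} is an arc $(Y,v)\xrightarrow{a}(Y',v')$, where $Y$ and $Y'$ are safe, $v\in Y$, and $v'\in Y'\cap\delta(v,a)$. A set of links is a \emph{core} if
\begin{enumerate}
\item[(C1)] each of its links lies on a cycle of its links, and
\item[(C2)] whenever it contains a link $(Y,\cdot)\xrightarrow{a}(Y',\cdot)$, it contains a link $(Y,\cdot)\xrightarrow{a}(Y',v')$ for every $v'\in Y'$.
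\end{enumerate}
A union of cores is a core. The largest core is obtained from the set of all links by repeatedly deleting links that violate (C1) or (C2). We call the sets $Y$ that occur in it \emph{recurrent}. If $Y$ is recurrent, then by (C1) and (C2), every $(Y,v)$ with $v\in Y$ lies on a cycle of this core.

\begin{lem}\label{lem:core}
We have $\conf(A)<1$ if and only if every estimate is safe and every pair reaches a pair $(X,v)$ such that $v\in Y\subseteq X$ for some recurrent set $Y$.
\end{lem}
\begin{proof}
If $\conf(A)<1$, then there is a certificate of value less than one. All sets $Z_h=\supp x_h$ are safe, and they include the estimates. Consider a bottom strongly connected component of the certificate, and let $\pi$ be the stationary distribution of its random walk. Give the arc from $(h,v)$ along $e$ to $(h_e,v')$ the weight $\pi(h)p_eB_e(v,v')x_{h_e}(v')$. Both the inflow and the outflow of $(h,v)$ equal $\pi(h)x_h(v)$, so every arc of positive weight lies on a cycle of such arcs. Replacing $h$ by $Z_h$ turns these arcs into a core, where (C2) holds because every column of a kernel is nonzero. Hence the sets $Z_h$ in bottom components are recurrent.

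Now let $(X,v)$ be a pair. The chain of Lemma~\ref{lem:chain} started at the node $X$ almost surely enters a bottom component. As $x_X(v)>0$, it can do so from $(X,v)$, say in $(h,v')$ after an observation $w$. Then $v'\in\delta(v,w)$ and $v'\in Z_h\subseteq\delta(X,w)$, as required.

Conversely, we build a closed scheme from the largest core. Its nodes are the recurrent sets, and its edges are the triples $e=(Y,a,Y')$ that occur in links of the core. Let $r_e$ be the reciprocal of the number of edges into $Y'$. Let $B_e$ choose uniformly among the predecessors allowed by the links, which exist by (C2). Consider the Markov chain that goes from $(Y',v')$ back along $e$ to $(Y,v)$ with probability $r_eB_e(v,v')$. By (C1), it has a positive stationary distribution $\sigma$. Put
\[
 \sigma(Y)=\sum_v\sigma(Y,v),\qquad x_Y=\frac{\sigma(Y,\cdot)}{\sigma(Y)},\qquad p_e=\frac{r_e\sigma(Y')}{\sigma(Y)} .
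\]
Stationarity is then equation~\eqref{eq:sol}, and summing this equation over $v$ shows that the probabilities at each node sum to one. By Lemma~\ref{lem:complete}, the scheme extends to a certificate. Its finitely many beliefs have safe supports, so its value is less than one.
\end{proof}

\begin{thm}\label{thm:one}
Whether $\conf(A)<1$ can be decided in time $|\Sigma|^{O(1)}m^{O(1)}2^{O(|V|)}$. For every fixed finite $k$, deciding whether $\wconf_k(G)<1$, and deciding whether $\sconf_k(G)<1$, is in \ExpTime. For $k=0$, the problem is \ExpTime-complete.
\end{thm}
\begin{proof}
There are at most $|\Sigma||V|^24^{|V|}$ links. The largest core and the condition of Lemma~\ref{lem:core} are computed in time polynomial in this bound and $m$. For fixed $k$, the window automaton has $O(n)$ states. Hardness is proved in Appendix~\ref{app:hard}.
\end{proof}

\section{Conclusions}
We measured the confidentiality of a system by the lowest confidence to which an implementation with freely chosen probabilities can hold the intruder. For the weak and the strong $k$-step notion, this number can be computed to any precision, although it cannot be compared exactly with a threshold. For finite $k$, finite memory is nearly optimal, the values zero and one are decidable, and the two notions coincide at zero.

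Three questions remain open. First, the closing lemma rests on compactness, and we have no explicit bound on the size of a certificate or on the running time of Algorithm~\ref{alg}. Second, for the weak notion with $k=\infty$, we compute the optimum but do not know whether finite-state implementations approach it. Third, Theorem~\ref{thm:dense} preserves the behavior over finite horizons, and it says nothing about long-run requirements such as fairness.

\appendix
\section{Undecidability of the Exact Threshold}\label{app:undec}
\begin{proof}[Proof of Theorem~\ref{thm:undec}]
It is undecidable whether a probabilistic automaton with rational probabilities accepts some string with probability greater than $1/2$ \citep{Paz71,GO10}. Let such an automaton have states $P$, initial state $s_0$, accepting states $F$, and alphabet $\Gamma$. Let $d$ be a common denominator of its probabilities, and put $C=\Gamma\times\{1,\dots,d\}$. We can describe its step under $a$ by a function $s\mapsto s\cdot(a,i)$, where $i$ is chosen uniformly.

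Let $U=P\times C\times\{0,1\}$ and $R=P\times C\times\{0\}$. Let $T_1,\dots,T_N$ list the following subsets of $U$:
\begin{itemize}
\item the set $R$ and, for all $s,c,c'$, the set obtained from $R$ by replacing $(s,c,0)$ with $(s,c',1)$;
\item the complements of these sets;
\item the set $F\times C\times\{0,1\}$.
\end{itemize}
Suppose that a distribution $x$ on $U$ satisfies $x(T_j)\le1/2$ for all $j$. The sets of the first kind then have weight exactly $1/2$, and so $x(s,c,0)=x(s,c',1)$ for all $s,c,c'$. Thus $x$ is constant on every set $\{s\}\times C\times\{0,1\}$, and its marginal on $P$ gives $F$ weight at most $1/2$. Conversely, these two properties imply all the inequalities.

The DES $G$ has the states $U\times\{1,\dots,N\}$, and $(u,j)$ is secret if $u\in T_j$. The initial states are all $((s_0,c,z),1)$. A new event $\tau$ leads from $(u,j)$ to $(u,j+1)$ for $j<N$. For $c=(a,i)$, the event $a$ leads from $((s,c,z),N)$ to all states $((s\cdot c,c',z'),1)$.

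If no string is accepted with probability greater than $1/2$, then uniform choices give an implementation of confidence at most $1/2$. Conversely, let $\wconf_0(G)\le1/2$. A limit point of implementations whose confidences tend to the infimum is a measure on runs of confidence at most $1/2$. The posterior on $U$ does not change under $\tau$, so it satisfies all $N$ inequalities in every round. Hence $c$ is uniform and independent of $s$. Every $a\in\Gamma$ therefore has positive probability, and after it the marginal on $P$ is updated as in the probabilistic automaton. By induction, every string is accepted with probability at most $1/2$.
\end{proof}

\section{Hardness of Bounding the Confidence}\label{app:hard}
\begin{proof}[Proof of hardness in Theorem~\ref{thm:one}]
Alternating polynomial space equals \ExpTime{} \citep{CKS81}. Consider an alternating machine that uses $N$ cells on a given input, halts on all computations, and has two choices $0,1$ in every nonhalting configuration. The content of a cell is a tape symbol, together with the control state if the cell is scanned. We let both choices in an accepting configuration lead to the initial configuration.

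A \emph{rule} $(j,\alpha,c)$ specifies the scanned cell $j$, its content $\alpha$ with a nonrejecting state, and a choice $c$. Given the rule, the new content of cell $i$ depends only on its old content. We leave it undefined if the old content contradicts the rule, that is, if $i=j$ and it differs from $\alpha$, or if $i\ne j$ and it carries the head.

As usual, the DES $G$ simulates every cell separately. Its events are the rules and two events $\tau$ and $\$$. It has \emph{tokens} $(i,\alpha,d,t)$, where $i$ is a cell, $\alpha$ is its content, $d\in\{0,1\}$, and $t\in\{1,\dots,2N\}$ is the \emph{phase}. We call $(i,d)$ the \emph{class} of the token, and number the classes from $1$ to $2N$. A token is nonsecret exactly if the number of its class equals its phase. The event $\tau$ increments a phase smaller than $2N$. In phase $2N$, a rule updates the content if the update is defined, sets the phase to $1$, and chooses the new $d$ arbitrarily. A rule with a universal state requires in addition that its choice equals the old $d$.

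There are three more states: secret states $\src$ and $\snk$, and a nonsecret state $\cov$. The states $\src$ and $\cov$ are initial. Every event loops on $\src$ and on $\snk$, and leads from $\src$ to $\cov$. The event $\$$ also leads from $\src$ to the $2N$ tokens of phase $1$ of the initial configuration, and from $\cov$ and every token to $\snk$.

Every estimate contains $\cov$, and hence is safe. The tokens of an estimate have a common phase and at most one content for each cell. A rule that does not match the configuration removes a cell until the next $\$$. Thus, if all cells are represented, the tokens spell a reachable configuration. We show that the remaining condition of Lemma~\ref{lem:core} holds if and only if the machine accepts.

Assume that the machine accepts, and fix winning choices in the existential configurations. The configurations reachable under these choices form a strongly connected graph, because acceptance restarts the computation. For each of them and each phase, take the safe set consisting of its $2N$ tokens, $\src$, and $\snk$. Join these sets along $\tau$ and the rules of the graph, using the transitions between tokens and the two loops. A token chooses $d$ freely at every rule, so every link lies on a cycle. Condition (C2) is immediate, and we obtain a core. From any pair, the event $\$$ leads to $\src$ or $\snk$, in an estimate that contains the set of the initial configuration and phase $1$. The condition of Lemma~\ref{lem:core} follows.

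Conversely, assume this condition. Then some recurrent set is contained in an estimate. Consider the sets reachable from it in the largest core. By (C2), they are all contained in estimates. None of them contains $\cov$, which lies on no cycle of $G$. Being safe, each of them thus contains a token. By (C1), tokens are linked only to tokens, so one of the sets has phase $1$.

Let $Y_1$ be any of these sets of phase $1$, and follow a token along $\tau$ through sets $Y_2,\dots,Y_{2N}$. Since $Y_t$ is safe, it contains a token of the $t$th class, which (C2) traces back to $Y_1$. Hence $Y_1$ contains all classes and spells a reachable configuration. Each of its tokens continues, by $\tau$ and then by a rule, into another set of phase $1$. That set also contains all classes, so the rule matches the configuration. In a universal configuration, the tokens with $d=0$ and $d=1$ force both choices to occur.

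The configurations spelled by these sets therefore form a nonempty family without rejecting configurations. The family contains a successor of each existential member, both successors of each universal member, and the initial configuration if it has an accepting member. Since all computations halt, the family contains an accepting configuration, and hence the initial one. For the same reason, the machine accepts from every member of the family.
\end{proof}

\end{document}
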